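# On the exact convergence rates of inexact Newton iterations for the identification of a potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieder's inexact Newton regularization REGINN is analysed on its standard model problem, the recovery of a smooth potential $c\ge0$ in $-\Delta u+cu=f$ on the unit square from $L^2$-data of a smooth state $u$. We admit every linear inner scheme of Rieder's class, and tolerances that are bounded away from 0 and 1 and exceed the relative noise level by a fixed factor. For starting errors that are small in a source norm, the worst-case rate is determined exactly. It is $\delta^{5/9}$ if $u$ has no zeros. If the zero set of $u$ is one interior point or one smooth closed interior curve, on which $u$ vanishes to exact order $m$, it is $\delta^{1/(m+3)}$ or $\delta^{1/(2m+5)}$, respectively. The lower bounds are attained by starting errors that satisfy all Hölder source conditions.

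## 1. Introduction

We study the identification of the coefficient $c$ in

$$-\Delta u+cu=f\qquad\text{in }\Omega=\,]0,1[^2, \tag{1.1}$$

where $f$ and the Dirichlet values are known. Let $F$ map the coefficient to the solution. The task is to approximate $c^\dagger$ in $L^2(\Omega)$ from data $y^\delta$ satisfying

$$\|y^\delta-F(c^\dagger)\|_{L^2}\le\delta. \tag{1.2}$$

Rieder [15] used this problem to test his inexact Newton method REGINN. His convergence theory rests on the range invariance condition

$$F'(c)=Q(c,d)F'(d),\qquad \|I-Q(c,d)\|\le C\|c-d\|, \tag{1.3}$$

and on the case $\kappa=1/2$ of the source condition

$$c_0-c^\dagger\in\mathsf R\big((F'(c^\dagger)^*F'(c^\dagger))^\kappa\big) \tag{1.4}$$

for the starting guess $c_0$. It yields a Hölder rate with exponent below $1/2$. Hanke [6] and Jin [9] later reached the exponent $1/2$ for several inner schemes.

Two questions remain. Does a smoother starting error give a better rate? And does the rate survive when the state has zeros, so that (1.3) is not available? We answer both by determining the exponent $\gamma$ in the local worst-case rate $\delta^\gamma$, for smooth $c^\dagger\ge0$ and smooth states.

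| zero set of $F(c^\dagger)$ | $\gamma$ |
|---|---|
| empty | $5/9$ |
| an interior point, order 2 | $1/5$ |
| a closed interior curve, order 1 | $1/7$ |
| an interior point, order $m$ | $1/(m+3)$ |
| a closed interior curve, order $m$ | $1/(2m+5)$ |

The upper bound (theorem 5.3) holds for all starting errors that are small in a source norm, in particular for those small in $H^3\cap H^1_0$. The lower bound (theorem 6.2) holds for an open set of source elements, which includes starting errors satisfying (1.4) for every $\kappa$. Both bounds apply to all inner schemes and tolerances satisfying (2.3) and (2.6) below.

The mechanism is as follows. Every Newton correction has the current state as a factor. On the zero set of the exact state, the error therefore changes only through a term that is quadratic in the error. For suitable starting guesses these terms accumulate during the first steps, and the later steps are too small to remove them. If the state has no zeros, the same happens to a second-order boundary trace of the error.

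Section 2 fixes the setting and section 3 examines a single Newton step. Section 4 supplies estimates for the source norms. The upper and lower bounds are proved in sections 5 and 6. Section 7 compares the results with earlier work.

## 2. The model problem and the algorithm

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $H^s(\Omega)$. Put $V=H^2\cap H^1_0$. For $s=2,3,4$ the space $H^s$ is a Banach algebra embedded in $C^{s-2}(\overline\Omega)$.

Fix $c^\dagger,u\in C^\infty(\overline\Omega)$ with $c^\dagger\ge0$, scaled so that $\max|u|<2\pi^2$. Choose $f$ and the boundary values so that $F(c^\dagger)=u$. We treat two cases.

**(P)** The state $u$ has no zeros in $\overline\Omega$. Put $\theta=5/4$.

**(Z)** There are an integer $m\ge1$ and a set $Z\subset\Omega$, either a point ($k=2$) or a smooth simple closed curve ($k=1$), such that
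$$C^{-1}\operatorname{dist}(x,Z)^m\le|u(x)|\le C\operatorname{dist}(x,Z)^m\qquad\text{on }\overline\Omega .$$
Put $\theta=k/(2m+4)\le1/3$.

In both cases $\gamma:=\theta/(1+\theta)$, which gives the table above.

Let $L_c=-\Delta+c:V\to L^2$ and $L=L_{c^\dagger}$. There is $\rho>0$ such that, for $\|c-c^\dagger\|\le\rho$, the operator $L_c$ is an isomorphism with self-adjoint inverse, and

$$\|L_c^{-1}h\|_2\le C\|h\|,\qquad \|L_c^{-1}h\|\le C\|h\|_{L^1}. \tag{2.1}$$

The second bound follows from the first by duality. Expansion in sine series shows that $\|v\|_4\le C\|\Delta v\|_2$ when $v,\Delta v\in V$. If in addition $\|c-c^\dagger\|_2\le1$, we thus have

$$\|L_c^{-1}h\|_4\le C\|h\|_2\qquad\text{for }h\in V. \tag{2.2}$$

The operator $A_c:=-F'(c)$ and its adjoint are
$$A_ch=L_c^{-1}(F(c)h),\qquad A_c^*w=F(c)L_c^{-1}w .$$
Put $A=A_{c^\dagger}$ and $T=AA^*$. By the scaling $\|A\|<1$, and we take $\rho$ so small that $\|A_c\|\le1$.

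The inner scheme is given by piecewise continuous functions $g_i$ on $[0,1]$, $i\in\mathbb N_0$, with $g_0=0$. With $p_i(\lambda)=1-\lambda g_i(\lambda)$ we assume, for some $\alpha>0$ and all $i\ge1$,

$$|g_i(\lambda)|\le C_g\,i^\alpha,\qquad |p_i(\lambda)|\le1,\qquad \lambda|p_i(\lambda)|\le C_p\,i^{-\alpha}. \tag{2.3}$$

This is the class of [15, (4.7)]. It contains Tikhonov–Phillips regularization, the truncated singular value decomposition, the Landweber iteration and the $\nu$-methods with $\nu\ge1$.

For an iterate $c_n$ write $L_n=L_{c_n}$, $A_n=A_{c_n}$, $T_n=A_nA_n^*$, and
$$u_n=F(c_n),\qquad b_n=y^\delta-u_n,\qquad d_n=\|b_n\|.$$
REGINN determines

$$i_n=\min\{i\ge1:\ \|p_i(T_n)b_n\|<\mu_nd_n\} \tag{2.4}$$

and sets

$$c_{n+1}=c_n-A_n^*g_{i_n}(T_n)b_n=c_n-u_nz_n,\qquad z_n:=L_n^{-1}g_{i_n}(T_n)b_n. \tag{2.5}$$

It stops at the first index $N$ with $d_N\le R\delta$. The tolerances may be chosen in any way subject to

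$$\max\{\underline\mu,\ R_0\delta/d_n\}\le\mu_n\le\overline\mu, \tag{2.6}$$

where $0<\underline\mu\le\overline\mu<1$ and $1<R_0\le\overline\mu R$ are fixed. This covers the tolerances of [15, lemma 4.6] and every constant tolerance $\mu\in\,]1/R,1[$.

Generic constants $C$ depend only on $c^\dagger$, $u$, $R$ and the constants in (2.3) and (2.6).

We measure smoothness by the $K$-functional [2]. For an operator $B$ on $L^2$ with $\|B\|\le1$ let
$$K(t,x;B)=\inf_h\big(\|x-Bh\|+t\|h\|\big),\qquad t>0 .$$
This is a norm in $x$. It is nondecreasing in $t$ and equals $\|x\|$ for $t\ge1$. If $\Pi(t)$ is the spectral projector of $BB^*$ for $[0,t^2]$, then

$$\|\Pi(t)x\|\le K(t,x;B),\qquad K(t,p_i(BB^*)x;B)\le K(t,x;B). \tag{2.7}$$

These inequalities follow from $\|\Pi(t)B\|\le t$ and $p_i(BB^*)B=Bp_i(B^*B)$. The *source norm* is

$$\|e\|_*=\begin{cases}\sup_{t>0}t^{-\theta}K(t,e;A^*)&\text{in case (Z)},\\[2pt] \sup_{t>0}t^{-1/4}K(t,w;A),\quad e=A^*w,&\text{in case (P)}.\end{cases}$$

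In case (P), both $A$ and $A^*$ are isomorphisms from $L^2$ onto $V$, and we put $\|e\|_*=\infty$ for $e\notin V$. In both cases $\|e\|\le\|e\|_*$. By the spectral theorem, $\|\cdot\|_*$ is finite on $\mathsf R((A^*A)^{\theta/2})$.

## 3. A single Newton step

Put $e_n=c_n-c^\dagger$, $v_n=u-u_n$ and $\xi=y^\delta-u$, and suppose $\|e_n\|\le\rho$. Subtracting the equations for $u$ and $u_n$ gives

$$v_n=L_n^{-1}(ue_n)=A_ne_n+E_n,\qquad E_n:=L_n^{-1}(e_nv_n), \tag{3.1}$$

and also $Ae_n=v_n+L^{-1}(e_nv_n)$. By (2.1),

$$\|E_n\|\le C\|e_n\|\|v_n\|,\qquad \|A_ne_n\|+\|Ae_n\|\le C\|v_n\|,\qquad \|v_n\|_2\le C\|e_n\|. \tag{3.2}$$

If $d_n>R\delta$, then $(1-1/R)d_n\le\|v_n\|\le2d_n$. Hence, for a constant $C_0$,

$$\delta<d_n\le C_0\|e_n\|. \tag{3.3}$$

Within step $n$ we abbreviate $g=g_{i_n}$ and $p=p_{i_n}$. From (2.5) and (3.1) we obtain two expressions for the new error:

$$e_{n+1}=e_n-uz_n+v_nz_n, \tag{3.4}$$

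$$e_{n+1}=p(A_n^*A_n)e_n-A_n^*g(T_n)(\xi+E_n). \tag{3.5}$$

With $t_n:=i_n^{-\alpha/2}$, assumption (2.3) gives

$$\sup|g|\le Ct_n^{-2},\qquad \|A_n^*g(T_n)\|\le Ct_n^{-1}. \tag{3.6}$$

Let $\Pi_n(t)$ be the spectral projector of $T_n$ for $[0,t^2]$, and put $\eta=(1+\overline\mu)/2$.

**Lemma 3.1.** *There are constants $\rho_1\in\,]0,\rho/2]$ and $\Lambda\ge1$ with the following property. If $\|e_n\|\le\rho_1$ and $d_n>R\delta$, then $i_n$ is finite and*

$$d_n\le C\,\|\Pi_n(\Lambda t_n)A_ne_n\|. \tag{3.7}$$

*If also $\|u_nz_n\|\le\rho_1$, then $d_{n+1}\le\eta d_n$.*

*Proof.* Define $\beta$ by $3\beta=(1-1/R_0)\underline\mu$. By (2.6), $\mu_nd_n-\delta\ge3\beta d_n$. For small $\rho_1$ we have $\|E_n\|\le\beta d_n$. Now $b_n=A_ne_n+E_n+\xi$, and $\|p_i(T_n)A_n\|\to0$ by (2.3). So $i_n$ is finite.

For $i=i_n-1$ we have $\|p_i(T_n)b_n\|\ge\mu_nd_n$ and $\lambda|p_i(\lambda)|\le Ct_n^2$. Both statements also hold when $i=0$. Therefore
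$$2\beta d_n\le\|p_i(T_n)A_ne_n\|\le\|\Pi_n(\Lambda t_n)A_ne_n\|+C\Lambda^{-2}d_n .$$
A large $\Lambda$ gives (3.7).

Finally, let $s=u_nz_n$. Then

$$u_{n+1}-u_n=L_{n+1}^{-1}(u_ns)=A_ns+L_{n+1}^{-1}(sA_ns). \tag{3.8}$$

Since $b_n-A_ns=p(T_n)b_n$, we have $\|A_ns\|\le2d_n$, and (2.1) yields $d_{n+1}\le(\mu_n+C\|s\|)d_n$. $\square$

## 4. Estimates for the source norms

We begin with case (Z). Write $D(x)=\operatorname{dist}(x,Z)$. For $0<r\le1$ put
$$\omega_r=(u^2+r^{2m})^{1/2},\qquad \|h\|_{(r)}=\|h\|+r^2\|h\|_2 .$$
The smooth weight $\omega_r$ is comparable to $(D+r)^m$. All derivatives of $u$ of order below $m$ vanish on $Z$. Consequently,

$$|\nabla^ju|+|\nabla^j\omega_r|\le C(D+r)^{-j}\omega_r,\qquad j=0,1,2. \tag{4.1}$$

Since $r\|h\|_1\le C\|h\|_{(r)}$, multiplication by $u/\omega_r$ or by $r^m/\omega_r$ is bounded in $\|\cdot\|_{(r)}$, uniformly in $r$.

**Lemma 4.1.** *In case (Z), $\|h\|_*\le Cr^{-k/2}\|h\|_{(r)}$ for all $h\in V$ and $0<r\le1$.*

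*Proof.* Normalize $\|h\|_{(r)}=r^{k/2}$, so that $\|h\|_j\le Cr^{k/2-j}$ for $j\le2$. For $k=2$, Agmon's inequality gives $\|h\|_{L^\infty}^2\le C\|h\|\|h\|_2\le C$. For $k=1$, the trace inequality gives $\|h\|_{L^2(\Gamma)}^2\le C\|h\|\|h\|_1\le C$, uniformly over the curves $\Gamma$ parallel and close to $Z$. Since also $\|h\|\le1$, in either case $\|h\|_{L^2(\{D<s\})}\le Cs^{k/2}$ for all $s>0$. Summing over dyadic shells we get

$$\|(1+D/s)^{-2}h\|\le Cs^{k/2}. \tag{4.2}$$

Write $t=s^{m+2}$, so that $t^\theta=s^{k/2}$. If $s\ge r$, then $K(t,h;A^*)\le\|h\|\le t^\theta$.

If $s<r$, take $\zeta=uh/\omega_s^2\in V$ and note that $u\zeta=A^*L\zeta$. We have
$$|h-u\zeta|=s^{2m}|h|/\omega_s^2\le C(1+D/s)^{-2}|h|,\qquad |\nabla^j(u/\omega_s^2)|\le C(D+s)^{-m-j}.$$
Hence
$$K(t,h;A^*)\le C\big(\|(1+D/s)^{-2}h\|+s\|h\|_1+s^2\|h\|_2\big)\le Cs^{k/2},$$
by (4.2), $s<r$ and $k\le2$. $\square$

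The next lemma controls the quadratic term in (3.4). It takes the place of (1.3).

**Lemma 4.2.** *In case (Z), let $\|e\|\le\rho$, $c=c^\dagger+e$, $v=L_c^{-1}(ue)$ and $z\in V$. Suppose that, for some $a>0$ and $0<t\le1$,*
$$\|e\|\le a,\qquad \|v\|\le at,\qquad \|z\|_2\le a/t .$$
*Then $\|vz\|_*\le Ca^2t^{-\theta}$.*

*Proof.* Write $t=r^{m+2}$, $\omega=\omega_r$ and $q=v/\omega\in V$. Then $\|q\|\le ar^2$ and
$$L_cq=\big(ue+2\nabla\omega\cdot\nabla q+q\Delta\omega\big)/\omega .$$
By (2.1), (4.1) and interpolation,
$$\|q\|_2\le C\big(a+r^{-1}\|q\|_1+r^{-2}\|q\|\big)\le Ca+\tfrac12\|q\|_2 .$$
Thus $\|q\|_{(r)}\le Car^2$. The product $h=qz$ satisfies $\|h\|_{(r)}\le C\|q\|_{(r)}\|z\|_2\le Ca^2r^{-m}$.

Using $\omega^2=u^2+r^{2m}$, we split
$$vz=\omega h=u\zeta+h',\qquad \zeta=(u/\omega)h,\qquad h'=r^m(r^m/\omega)h .$$
Here $\|h'\|_{(r)}\le Ca^2$, so lemma 4.1 gives $\|h'\|_*\le Ca^2t^{-\theta}$. Further, $\|\zeta\|_2\le Ca^2/t$ and $\|u\zeta\|\le\|vz\|\le Ca^2$. For every $s>0$ it follows that
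$$K(s,u\zeta;A^*)\le Ca^2\min\{1,s/t\}\le Ca^2(s/t)^\theta. \qquad\square$$

We turn to case (P).

**Lemma 4.3.** *In case (P), $K(t,h;A)\le Ct^{1/4}\|h\|_1$ for all $h\in H^1$ and $t>0$.*

*Proof.* We may assume $t=s^2\le1$. Let $\chi=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/s\}$. The $L^2$-norm of $h$ on the boundary strip of width $s$ is at most $Cs^{1/2}\|h\|_1$. Therefore
$$\|h-\chi h\|+s\|\nabla(\chi h)\|\le Cs^{1/2}\|h\|_1 .$$
Let $\zeta$ be the projection of $\chi h\in H^1_0$ onto the eigenfunctions of the Dirichlet Laplacian with eigenvalues at most $s^{-2}$. Then $\|\chi h-\zeta\|+s^2\|\Delta\zeta\|\le2s\|\nabla(\chi h)\|$. Since $\|A^{-1}\zeta\|\le C\|\Delta\zeta\|$, the claim follows. $\square$

By lemma 4.1, $\|e\|_*\le C\|e\|_2$ on $V$ in case (Z). By lemma 4.3, applied to $h=L(e/u)$, we have $\|e\|_*\le C\|e\|_3$ on $H^3\cap H^1_0$ in case (P).

**Lemma 4.4.** *In case (P), let $e_n\in V$ with $\|e_n\|_2$ sufficiently small. Then $K(t,\cdot\,;A_n)$ and $K(t,\cdot\,;A)$ agree up to a factor $1+C\|e_n\|_2$. Moreover, there is an isomorphism $S_n$ of $L^2$ with $A_n^*S_n=A^*$ and*

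$$K(t,S_nw-w;A)\le C\|e_n\|_2\,\big(K(t,w;A)+t^{1/4}\|w\|\big). \tag{4.3}$$

*Proof.* We have $A_n=AP$ with $Ph=u^{-1}LL_n^{-1}(u_nh)$ and $\|P-I\|\le C\|e_n\|$. This proves the first claim.

By (2.2) and (3.1), $\|v_n\|_4\le C\|e_n\|_2$. So $q:=u/u_n-1=\sum_{j\ge1}(v_n/u)^j$ satisfies $\|q\|_4\le C\|e_n\|_2$. Put $S_nw=L_n((1+q)\zeta)$ with $\zeta=L^{-1}w$. Then $A_n^*S_nw=u\zeta=A^*w$, and
$$S_nw-w=qw+\big[e_n(1+q)\zeta-2\nabla q\cdot\nabla\zeta-\zeta\Delta q\big].$$
Multiplication by $q$ has norm at most $C\|e_n\|_2$ on $L^2$ and on $V=\mathsf R(A)$. This bounds the contribution of $qw$. The bracket has $H^1$-norm at most $C\|e_n\|_2\|w\|$, so lemma 4.3 applies to it. $\square$

## 5. Termination and rate of convergence

We say that $e_n$ *has size $M$* if, for all $t>0$,

$$\begin{aligned}&K(t,e_n;A^*)\le Mt^\theta&&\text{in case (Z)},\\ &e_n=A^*w_n\ \text{ and }\ K(t,w_n;A)\le\varphi_M(t):=Mt^{1/4}+M^{8/9}\delta^{1/9}&&\text{in case (P)}.\end{aligned}$$

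The second summand of $\varphi_M$ accommodates the roughness introduced by the noise.

**Lemma 5.1.** *If $\|e_n\|\le\rho$ and $e_n$ has size $M$, then*
$$\|e_n\|\le CM^{1-\gamma}(d_n+\delta)^\gamma .$$
*In case (P), also $\|e_n\|_2\le CM^{8/9}(d_n+\delta)^{1/9}$.*

*Proof.* Put $d=d_n+\delta$ and $t=(d/M)^{1/(1+\theta)}$. By (3.2), $\|Ae_n\|\le Cd$. Split at the spectral value $t^2$ and use (2.7). In case (Z) this gives $\|e_n\|\le Mt^\theta+Cd/t$. In case (P) it gives
$$\|w_n\|\le\varphi_M(t)+Cd/t^2\le CM^{8/9}d^{1/9}.$$
We conclude by $\|e_n\|_2\le C\|w_n\|$ and $\|e_n\|^2=\langle w_n,Ae_n\rangle$. $\square$

**Lemma 5.2.** *There is $M_*\in\,]0,1]$ with the following property. Let $e_n$ have size $M\le M_*$, and let $\delta\le C_0M$. Then $\|e_n\|\le\rho_1$. If $d_n>R\delta$, then step $n$ is well defined,*
$$t_n\ge C^{-1}(d_n/M)^{1/(1+\theta)},\qquad d_{n+1}\le\eta d_n ,$$
*and $e_{n+1}$ has size*

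$$\big(1+C(d_n+\delta/d_n)^{\gamma/5}\big)M. \tag{5.1}$$

*In case (Z), moreover, $\|v_nz_n\|_*\le CM^2(d_n/M)^\gamma$.*

*Proof.* Taking $t=1$ in the definition of size gives $\|e_n\|\le CM$. So lemma 3.1 applies for small $M_*$, and $d_n\le CM\le1$ by (3.3). Put $\tau=(d_n/M)^{1/(1+\theta)}\le C$.

Once $t_n\ge\tau/C$ is known, (3.6) gives $\|u_nz_n\|\le Cd_n/\tau\le CM$. Lemma 3.1 then yields $d_{n+1}\le\eta d_n$.

*Case (Z).* Put $a=M\tau^\theta=d_n/\tau$. Then $a\le CM$ and $a\le d_n^\gamma\le1$, and lemma 5.1 gives $\|e_n\|\le Ca$. For $\zeta\in V$ we have
$$A^*L\zeta-A_n^*L_n\zeta=v_n\zeta,\qquad \|v_n\zeta\|\le Cd_n\|\zeta\|_2,\qquad \|L_n\zeta-L\zeta\|\le Ca\|\zeta\|_2 .$$
Consequently, $K(t,\cdot\,;A_n^*)$ and $K(t,\cdot\,;A^*)$ agree up to the factor

$$1+Ca+Ca\tau/t. \tag{5.2}$$

If $\Lambda t_n\le\tau$, then (3.7), (2.7) and (5.2) give
$$d_n\le Ct_nK(\tau,e_n;A_n^*)\le Ct_na .$$
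So $t_n\ge\tau/C$ holds whether or not $\Lambda t_n\le\tau$. By (3.6), $\|z_n\|_2\le Ca/\tau$. Lemma 4.2, with $t=\min\{\tau,1\}$ and a constant multiple of $a$, now yields $\|v_nz_n\|_*\le CMa$, as claimed.

For $t\le a^{1/2}\tau$ we use (3.4). Since $1-\theta\ge2/3$,
$$K(t,e_{n+1};A^*)\le Mt^\theta+Cat/\tau+CMat^\theta\le(1+Ca^{1/3})Mt^\theta .$$

For $t>a^{1/2}\tau$ we use (3.5). Here the factor (5.2) is at most $1+Ca^{1/2}$. Since $\|\xi+E_n\|\le\delta+Cad_n$, (3.6) gives
$$K\big(t,A_n^*g(T_n)(\xi+E_n);A_n^*\big)\le C(\delta/d_n+a)\,a\min\{1,t/\tau\}\le C(\delta/d_n+a)Mt^\theta .$$
We pass from $A^*$ to $A_n^*$, apply (2.7), and pass back. The result is
$$K(t,e_{n+1};A^*)\le(1+Ca^{1/2}+C\delta/d_n)Mt^\theta .$$
The two ranges of $t$ together prove (5.1).

*Case (P).* Put $a=M\tau^{1/4}=d_n/\tau^2$. Then $a\le CM$, $a\le d_n^{1/9}$ and $\varphi_M(\tau)\le2a$. By lemma 5.1, $\|e_n\|_2\le Ca$. Equip $L^2$ with the equivalent norm
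$$\|w\|_\varphi=\sup_{t>0}K(t,w;A)/\varphi_M(t).$$
We have $\|w_n\|_\varphi\le1$, and $\|w\|\le\varphi_M(1)\|w\|_\varphi\le CM\|w\|_\varphi$ for all $w$. By (4.3), $S_n-I$ has operator norm at most $Ca$ with respect to $\|\cdot\|_\varphi$. Hence $S_n$ and $S_n^{-1}$ have norm at most $1+Ca$. By lemma 4.4 and (2.7), so does $p(T_n)$.

Note that $A_ne_n=T_nS_nw_n$. If $\Lambda t_n\le\tau$, then (3.7) and (2.7) give
$$d_n\le Ct_n^2K(\tau,S_nw_n;A_n)\le Ct_n^2a .$$
So again $t_n\ge\tau/C$. By (3.5), $e_{n+1}=A^*w_{n+1}$ with
$$w_{n+1}=S_n^{-1}\big(p(T_n)S_nw_n-g(T_n)\xi-g(T_n)E_n\big).$$
The noise term satisfies
$$\|g(T_n)\xi\|_\varphi\le\frac{C\delta\tau^{-2}}{M^{8/9}\delta^{1/9}}=C(\delta/d_n)^{8/9}.$$
The last term equals $A_ng(A_n^*A_n)(e_nv_n/u_n)$. Its $H^2$-norm is at most $C\tau^{-2}\|e_n\|_2d_n\le Ca^2$. By lemma 4.3, $\|g(T_n)E_n\|_\varphi\le Ca^2/M\le Ca$.

Altogether $\|w_{n+1}\|_\varphi\le1+x$ with $x=Ca+C(\delta/d_n)^{8/9}\le C$. Therefore $e_{n+1}$ has size $(1+x)^{9/8}M$. Since $\gamma/5=1/9$, this proves (5.1). $\square$

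**Theorem 5.3.** *Assume (P) or (Z), as well as (2.3) and (2.6). There are $\varepsilon_0,C>0$ with the following property. If $\|c_0-c^\dagger\|_*\le M_0$ with $0<M_0\le\varepsilon_0$, then REGINN is well defined and terminates for all $\delta>0$ and all data satisfying (1.2), and*

$$\|c_N-c^\dagger\|\le C\,M_0^{1-\gamma}\,\delta^\gamma. \tag{5.3}$$

*Proof.* The error $e_0$ has size $M_0$. If $N=0$, lemma 5.1 gives (5.3). Otherwise $\delta<d_0\le C_0M_0\le1$ by (3.3), for small $\varepsilon_0$.

Suppose lemma 5.2 has been applied in steps $0,\dots,n-1$. Then $d_j\le\eta^j$ and $\delta/d_j\le\eta^{n-1-j}$ for $j<n$. The product of the factors in (5.1) is therefore bounded by a constant $C_1$ independent of $n$ and $M_0$. If $\varepsilon_0\le M_*/C_1$, the lemma applies again.

By induction, every error has size $C_1M_0$, and the residuals decrease geometrically until the iteration stops. Lemma 5.1 with $d_N\le R\delta$ gives (5.3). $\square$

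## 6. Sharpness of the rate

The operator $T=L^{-1}u^2L^{-1}$ is compact and positive semidefinite. It is positivity improving, by the maximum principle and because $u\ne0$ almost everywhere. The largest eigenvalue $\sigma^2$ of such an operator is simple and has an almost everywhere positive eigenfunction $\psi$ [14, theorem XIII.43]. We normalize $\|\psi\|=1$.

By (2.2), both $\psi$ and $L^{-1}\psi$ belong to $H^4\subset C^2(\overline\Omega)$. By the strong maximum principle they are positive in $\Omega$. By Hopf's lemma their inner normal derivatives are positive on the open sides of the square.

Let $\mathcal H=H^2$ and $W=L^2$ in case (Z). Let $\mathcal H=H^3$ and $W=V$ in case (P).

**Lemma 6.1.** *There are $\bar t\in\,]0,1]$, $\ell>0$ and functions $\Phi_t\in L^2$, $0<t\le\bar t$, such that*

1. $\|\Phi_t\|\le Ct^{-\theta}$;
2. $|\langle h,\Phi_t\rangle|\le C\|h\|_{\mathcal H}$ *for $h\in\mathcal H\cap H^1_0$;*
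3. $\langle\psi L^{-1}\psi,\Phi_t\rangle\ge\ell$;
4. *in case (Z), $\|A\Phi_t\|\le Ct^{1-\theta}$ and $|\langle h,\Phi_t\rangle|\le C\|h\|_*$;*
5. *in case (P), $|\langle uz,\Phi_t\rangle|\le Ct^{1/4}\|z\|_3$ whenever $z,Lz\in V$.*

*Proof. Case (Z).* Write $t=s^{m+2}$. We take $\Phi_t=u^{-1}\partial_2^2\Psi_s$ with $\Psi_s\in C_c^\infty(\Omega\setminus Z)$. By duality, $\|A\Phi_t\|=\|L^{-1}\partial_2^2\Psi_s\|\le C\|\Psi_s\|$.

Let first $Z=\{x^*\}$. As $s\to0$, the function $s^{-m}u(x^*+sy)$ converges locally uniformly to a homogeneous polynomial $U(y)$ of degree $m$ that vanishes only at the origin. On the positive $y_2$-axis we have $\partial_2^2(1/U)\ne0$. So there is $\chi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\int U^{-1}\partial_2^2\chi\,\mathrm dy=1$. Put
$$\Psi_s(x)=s^m\chi\big((x-x^*)/s\big).$$
Then $\langle h,\Phi_t\rangle\to h(x^*)$ for every continuous $h$.

If $Z$ is a curve, write it near a highest point as a graph $x_2=G(x_1)$. There $s^{-m}u(x_1,G(x_1)+sy)\to U(x_1)y^m$ locally uniformly, with $U$ smooth and free of zeros. Choose a bump function $\chi_1\ge0$ of integral one, supported in the domain of $G$. Choose $\chi_2\in C_c^\infty(]1,2[)$ with $\int y^{-m}\chi_2''\,\mathrm dy=1$. Put
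$$\Psi_s(x)=s^{m+1}U(x_1)\,\chi_1(x_1)\,\chi_2\big((x_2-G(x_1))/s\big).$$
Then $\langle h,\Phi_t\rangle\to\int\chi_1(x_1)h(x_1,G(x_1))\,\mathrm dx_1$ for every continuous $h$.

In both constructions these limits give property 3 for small $t$. Also $\|\Phi_t\|\le Cs^{-k/2}=Ct^{-\theta}$ and $\|\Psi_s\|\le Cs^{m+2-k/2}=Ct^{1-\theta}$. Hence $|\langle h,\Phi_t\rangle|\le Ct^{-\theta}K(t,h;A^*)$. This proves properties 1 and 4, and lemma 4.1 gives property 2.

*Case (P).* Write $t=s^2$. Choose $\chi\in C_c^\infty(]0,1[)$ with $\chi\ge0$ and integral one. Put
$$\phi_s(x)=s^{-1}\chi(x_1)\chi(x_2/s),\qquad \Phi_t=-|u|^{-1}L\phi_s .$$
Then $\|\Phi_t\|\le Cs^{-5/2}$, which is property 1. For $h\in V$ we have $\langle h,\Phi_t\rangle=-\langle L(h/|u|),\phi_s\rangle$. Every $q\in H^1$ satisfies
$$\Big|\langle q,\phi_s\rangle-\int_0^1\chi(x_1)\,q(x_1,0)\,\mathrm dx_1\Big|\le Cs^{1/2}\|q\|_1 .$$
This gives properties 2 and 5. Finally, $\psi$ and $L^{-1}\psi$ vanish on $x_2=0$. So on this side
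$$-L\big(\psi L^{-1}\psi/|u|\big)=2\,\partial_2\psi\;\partial_2(L^{-1}\psi)/|u|>0,$$
and property 3 follows for small $t$. $\square$

**Theorem 6.2.** *Assume (P) or (Z), as well as (2.3) and (2.6). There is $\varepsilon_1>0$ with the following property. Let*
$$c_0=c^\dagger+\varepsilon A^*w,\qquad 0<\varepsilon\le\varepsilon_1,\qquad w\in W,\qquad \|w-\psi\|_W\le\varepsilon_1 .$$
*Then theorem 5.3 applies, and there is $C_\varepsilon>0$, independent of $w$, the data and the choice of tolerances, such that*

$$\min_{0\le n\le N}\|c_n-c^\dagger\|\ge C_\varepsilon^{-1}\,\delta^\gamma\qquad\text{for }0<\delta\le\varepsilon\varepsilon_1. \tag{6.1}$$

*In case (Z) this holds for all data satisfying (1.2). In case (P) it holds for $y^\delta=u$.*

*Proof.* We have $\|e_0\|_*\le C\varepsilon$. For small $\varepsilon_1\le1$, the proof of theorem 5.3 shows that all errors have size $C\varepsilon$, and lemmas 5.1 and 5.2 apply with this size. Put
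$$\tau_n=(d_n/\varepsilon)^{1/(1+\theta)},\qquad \tau_*=(\delta/\varepsilon)^{1/(1+\theta)}\le1 .$$
For $n<N$ we have $\tau_*\le\tau_n\le Ct_n$. We shall test the identity

$$e_n=e_0-\sum_{j<n}uz_j+\sum_{j<n}v_jz_j, \tag{6.2}$$

which follows from (3.4), with $\Phi_t$ for $t\le\min\{\bar t,\tau_*\}$.

*Step 1: the single terms.* We claim that $|\langle e_0,\Phi_t\rangle|\le C\varepsilon t^{1/4}$ and that, for $j<N$,

$$|\langle uz_j,\Phi_t\rangle|\le C\varepsilon\,(t/\tau_j)^{1/4},\qquad |\langle v_jz_j,\Phi_t\rangle|\le C\varepsilon^2(d_j/\varepsilon)^{\gamma/5}. \tag{6.3}$$

In case (Z) we have $uz_j=A^*Lz_j$ and $\|Lz_j\|\le Cd_j\tau_j^{-2}=C\varepsilon\tau_j^{\theta-1}$. The claims follow from property 4 and lemma 5.2.

In case (P) we have $\xi=0$, so
$$L_jz_j=A_j\,g_{i_j}(A_j^*A_j)(ue_j/u_j)\in V .$$
Hence $Lz_j=L_jz_j-e_jz_j\in V$. Lemma 5.1, together with (2.1), (2.2) and (3.6), gives

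$$\|v_j\|_2\le C\varepsilon\tau_j^{5/4},\quad \|v_j\|_4\le C\varepsilon\tau_j^{1/4},\quad \|z_j\|_2\le C\varepsilon\tau_j^{1/4},\quad \|z_j\|_4\le C\varepsilon\tau_j^{-3/4}. \tag{6.4}$$

By interpolation, $\|v_j\|_3\le C\varepsilon\tau_j^{3/4}$ and $\|z_j\|_3\le C\varepsilon\tau_j^{-1/4}$. Thus $\|v_jz_j\|_3\le C\varepsilon^2(d_j/\varepsilon)^{2/9}$. Properties 2 and 5 now give (6.3). Property 5 with $z=\varepsilon L^{-1}w$ gives the bound for $e_0$.

*Step 2: the late steps.* Put $\ell_0=(1-\eta)\sigma^2\ell$. For $0<\beta<\sigma^2/2$ let $J$ be the first index with $d_J\le\beta\varepsilon$. We shall require $R\varepsilon_1\le\beta$, so that $J\le N$. By (6.3) and the geometric decrease of the residuals, we can fix $\beta$, independently of $\varepsilon_1$, so that

$$\sum_{J\le j<N}|\langle v_jz_j,\Phi_t\rangle|\le C\varepsilon^2\beta^{\gamma/5}\le\ell_0\varepsilon^2/4. \tag{6.5}$$

*Step 3: the early steps.* Now that $\beta$ is fixed, $J$ is bounded, and so is $\sup|g_{i_j}|$ for $j<J$. Let $o(1)$ denote terms that tend to zero as $\varepsilon_1\to0$, uniformly in $\varepsilon$, $w$, $\delta$, the data and the tolerances.

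We have $\|T_j-T\|\le C\varepsilon$, and $\sigma^2$ is a simple isolated eigenvalue. So the largest eigenvalue $\sigma_j^2>0$ of $T_j$ has a unit eigenfunction of the form $\psi+o(1)$. Put $a_j=g_{i_j}(\sigma_j^2)$. Then $a_j\ge0$ because $p_{i_j}\le1$, and
$$g_{i_j}(T_j)\psi=a_j\psi+o(1)\quad\text{in }L^2,\qquad j<J .$$
This uses only the boundedness of $g_{i_j}$, not its continuity.

Define $\lambda_0=\sigma^2$ and $\lambda_{j+1}=(1-\sigma^2a_j)\lambda_j$. By (3.1) and (3.8),
$$v_0=\varepsilon L_0^{-1}(u^2L^{-1}w),\qquad v_{j+1}=v_j-L_{j+1}^{-1}(u_j^2z_j).$$
Using (2.5) and $\|\xi\|\le\varepsilon\varepsilon_1$, we obtain by induction, in $H^2$,

$$v_j/\varepsilon=\lambda_j\psi+o(1)\quad(j\le J),\qquad z_j/\varepsilon=\lambda_ja_jL^{-1}\psi+o(1)\quad(j<J). \tag{6.6}$$

In particular $d_0/\varepsilon=\sigma^2+o(1)$, so $J\ge1$. In case (P), the remainders for $j<J$ are bounded in $H^4$ by (6.4), so they are also $o(1)$ in $H^3$. Since $\mathcal H$ is an algebra,
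$$\varepsilon^{-2}\sum_{j<J}v_jz_j=\Big(\sum_{j<J}\lambda_j^2a_j\Big)\,\psi L^{-1}\psi+o(1)\qquad\text{in }\mathcal H .$$

All summands $\lambda_j^2a_j$ are nonnegative. From $d_1\le\eta d_0$ and (6.6) we get $|\lambda_1|\le\eta\lambda_0+o(1)$. Therefore
$$\lambda_0^2a_0=\lambda_0-\lambda_1\ge(1-\eta)\sigma^2-o(1).$$
By properties 2 and 3 we can fix $\varepsilon_1$ so small that

$$\sum_{j<J}\langle v_jz_j,\Phi_t\rangle\ge3\ell_0\varepsilon^2/4. \tag{6.7}$$

*Step 4: conclusion.* Since $d_j\ge\eta^{-(N-1-j)}\delta$, we have $\sum_{j<N}\tau_j^{-1/4}\le C\tau_*^{-1/4}$. For $J\le n\le N$, step 1 and (6.2), (6.5), (6.7) give
$$\langle e_n,\Phi_t\rangle\ge\ell_0\varepsilon^2/2-C_2\,\varepsilon\,(t/\tau_*)^{1/4}$$
with a constant $C_2$. Choose $t=\tau_*\min\{\bar t,(\ell_0\varepsilon/4C_2)^4\}$. The right-hand side is then at least $\ell_0\varepsilon^2/4$, and property 1 yields $\|e_n\|\ge\varepsilon^2t^\theta/C$. Since $\tau_*^\theta=(\delta/\varepsilon)^\gamma$, this is the required bound.

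For $n<J$, (3.3) gives $\|e_n\|\ge\beta\varepsilon/C_0$, which suffices. $\square$

For $w=\psi$ the starting error is an eigenfunction of $A^*A$. The two theorems therefore combine as follows.

**Corollary 6.3.** *Under the assumptions of theorem 6.2, let $c_0=c^\dagger+\varepsilon A^*\psi$ with $0<\varepsilon\le\varepsilon_1$. Then (1.4) holds for every $\kappa>0$. For all small $\delta$, the worst-case error*
$$\sup\{\|c_N-c^\dagger\|:\ \|y^\delta-u\|\le\delta\}$$
*lies between two positive multiples of $\delta^\gamma$.*

## 7. Discussion and conclusion

Under (1.3), rates for REGINN with a loss in the exponent were obtained in [15, 16]. Building on [6], Jin [9] proved the optimal rate $\delta^{2\kappa/(2\kappa+1)}$ for $\kappa\le1/2$, small source elements and four particular inner schemes. His hypothesis is the case $K_2=0$ of

$$\|(F'(c)-F'(d))h\|\le K_1\|c-d\|\,\|F'(d)h\|+K_2\|F'(d)(c-d)\|\,\|h\|. \tag{7.1}$$

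The rates for Landweber-type methods in [7, 10] also rest on range invariance. Convergence without a rate is known for several inner schemes under the tangential cone condition [12].

Whether or not the state has zeros, problem (1.1) has a Lipschitz continuous derivative. It also satisfies (7.1), and the tangential cone condition with constant $C\|c-d\|$. The computation in [11, section 2] shows this and uses only (2.1).

Now apply corollary 6.3 to the polynomial states $u(x)=|x-x^*|^m$, with $m$ even and $x^*$ the centre of the square. The exact exponent $1/(m+3)$ tends to zero. So these structural conditions, even combined with all Hölder source conditions, guarantee no fixed positive exponent for REGINN. In particular, Jin's theorem does not extend to $K_2>0$. On the other hand, for states without zeros theorem 5.3 goes beyond the exponent $1/2$ without changing the algorithm, and $5/9$ is the limit.

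Section 8 of [15] compares REGINN with methods of iteratively regularized Gauss–Newton type [1, 3]. These add the term $p(A_n^*A_n)(c_0-c_n)$ in each step, and doing without it is counted there as an advantage. Corollary 6.3 measures what the omission costs.

Indeed, Jin and Tautenhahn [11, theorem 1 and corollary 1] proved the rate $\delta^{2\kappa/(2\kappa+1)}$ for the iteration with this term, for each $\kappa\ge1/2$. They use the discrepancy principle and, for example, iterated Tikhonov regularization of order at least $\kappa+1/2$ with geometrically decreasing parameters. They require only (1.4), a suitably scaled Lipschitz derivative, and $c_0-c^\dagger=A^*w$ with $w$ small. With a simple nodal curve and the starting guess of corollary 6.3, that method reaches any prescribed exponent below one for small $\varepsilon$. REGINN has the exponent $1/7$ for every realization of the noise.

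The state printed in [15, section 7] is $16x_1(x_1-1)x_2(1-x_2)+1$. It is positive almost everywhere, but it has a zero of order two at the centre of the square, so its exponent is $1/5$. With the opposite sign in front of the product, the state falls under (P) and the exponent is $5/9$. The latter is close to the slope reported there, so the printed sign may be a misprint. In any event, positivity almost everywhere does not suffice for the rate $\delta^{1/2}$.

Several ingredients of our proofs have precedents. The residual estimate in lemma 3.1 follows [5, 15]. Rieder [15, section 7] observed that Newton corrections leave the boundary values of the starting guess unchanged. Section 6 uses traces of a similar kind, which are conserved only to first order. Source sets described by a supremum over spectral scales appear in the converse results of [13]. The threshold $H^{5/2}$ for second-order boundary conditions, which lies behind the exponent $5/9$, is classical in interpolation theory [4]. Upper bounds for Tikhonov regularization of (1.1) with states degenerating at the boundary are given in [8].

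Our results are local and concern problem (1.1) on the square. They do not cover conjugate gradients as inner scheme, and they cover the dynamic tolerances of [15, section 6] only when these respect (2.6).
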